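# Dimension-Free Budgets for Ordinal Simulation Optimization with Low-Order Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** How good a solution can a small simulation budget buy in a very large discrete space? We consider $d$ variables with at most $s$ levels each, and seek a solution that ranks among the best fraction $\varepsilon$ of all solutions, up to a tolerance $\eta$ in objective value. Random search needs about $1/\varepsilon$ solutions, while fitting a metamodel needs a budget that grows with $d$. Suppose that the objective has interactions of order at most a fixed $k$, and that the noise is independent and $\sigma$-sub-Gaussian. With $\ell=\ln(1/\varepsilon)$, we prove that $(s\ell)^k(1+\ell\sigma^2/\eta^2)$ replications suffice, up to a power of $\ln(s\ell)$, in every dimension. No prior, sparsity, smoothness or known grouping is needed, and all replications can run in one batch. For Gaussian noise and $c_k\ln s\le\ell\le d\ln s$, no adaptive algorithm improves this budget by more than a power of $\ln(s\ell)$. The main step holds for every objective: a random set of linear dimension roughly $s\ell$ contains a top-$\varepsilon$ solution with high probability. We also bound the effect of higher-order interactions. The results concern simulation effort; the computational overhead of our algorithm is not polynomial in $\ell$.

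*Keywords:* simulation; discrete simulation optimization; ordinal optimization; functional ANOVA; random embeddings

## 1. Introduction

In high-dimensional discrete simulation optimization (DSO), almost no feasible solution will ever be simulated. Avci et al. (2026) address this setting with Dice and Slice Simulation Optimization (DASSO), whose prior is motivated by a functional analysis of variance (FANOVA) of the objective. In one of their experiments, about 145 solutions out of 95 trillion are enough to bring the mean optimality gap below 1.5%. Their convergence theorem is asymptotic, and they stress that early progress is what matters. This leaves a basic question open. How fast can any method progress when FANOVA structure is all that it has, and how does the answer depend on the dimension?

We measure progress by rank, as in ordinal optimization. The goal is a solution among the best fraction $\varepsilon$ of the feasible region. Two budgets are classical. Random search uses about $1/\varepsilon$ solutions in any dimension, which is hopeless for $\varepsilon=10^{-12}$. Alternatively, an objective with interactions of order at most $k$ can be fitted from about $(sd)^k$ noiseless evaluations, which is hopeless for large $d$.

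We show that $d$ can be replaced by $\ell=\ln(1/\varepsilon)$. For fixed $k$, noise level $\sigma$ and tolerance $\eta$, the minimax number of replications over objectives of order $k$ is

$$
(s\ell)^k\left(1+\frac{\ell\sigma^2}{\eta^2}\right), \tag{1}
$$

up to powers of $\ln(s\ell)$. The upper bound holds in every dimension. The lower bound holds for Gaussian noise when $c_k\ln s\le \ell\le d\ln s$, where $c_k$ depends only on $k$. At the right end of this range the goal is the global optimum. Thus, for fixed $s$ and $k$, a budget of $T$ noiseless evaluations reaches the best fraction $\exp(-T^{1/k-o(1)})$, whereas random search reaches $1/T$. The budget may be far smaller than $d$, even when every variable matters and every $k$ variables interact.

The reason is a property of product spaces that has nothing to do with the objective. Split the variables into random groups, give each group a random list of partial solutions, and form all combinations. We call such a list a *die*. With suitably nested dice, the combinations meet any fixed set of density $\varepsilon$ with high probability, yet their linear dimension is only about $s\ell$. A low-order objective can therefore be learned on all of them at once.

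In summary, we prove three results:

- Theorem 1 is the hitting property just described.
- Theorem 2 is a finite-budget guarantee for every objective, with an explicit charge for interactions of order above $k$.
- Theorem 3 establishes the minimax budget (1).

We do not analyze DASSO itself. Our logarithmic factors are large, and our algorithm searches a large set without simulating it, so the results identify the attainable budget rather than a ready-to-use solver.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 develops the algorithm, Section 5 shows that its budget is nearly optimal, and Section 6 concludes. The proofs are collected in the e-companion.

## 2. Literature Review

Three lines of work bear on our question.

The first softens the goal. Ho et al. (1992) observed that the cost of reaching a given quantile by sampling does not depend on the size of the feasible region. Without structure that cost is proportional to $1/\varepsilon$; see Gong and Sellke (2023) for sharp results with noise. Pure adaptive search (Zabinsky and Smith 1992) needs only $O(\ell)$ iterations. However, each iteration requires a uniform sample from the improving region, which a simulation does not provide.

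The second learns a structured metamodel. Examples include additive Gaussian processes (Kandasamy et al. 2015), quadratic models on binary domains (Baptista and Poloczek 2018), and DASSO. An objective of order $k$ is linear in at most $(sd)^k$ features, so optimal-design methods for linear bandits apply (Soare et al. 2014, Lattimore et al. 2020). They give (1) with $d$ in place of $\ell$, up to logarithms. On the binary cube, van Doornmalen et al. (2026) show that order $d^{k+1}$ noisy evaluations are necessary for learning such a function uniformly. Eskenazis and Ivanisvili (2022) learn bounded low-degree functions in mean square from $O(\log d)$ samples, but a fixed mean-square accuracy does not control extreme quantiles.

The third searches a random embedding (Wang et al. 2016, Nayebi et al. 2019, Papenmeier et al. 2023). The usual guarantees require a low effective dimension. Cartis et al. (2023) treat general Lipschitz objectives, with success bounds that decay exponentially in the ambient dimension. Our first step is the hashing embedding of Nayebi et al. and Papenmeier et al., for which we prove a quantile guarantee that holds for every objective.

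The closest mathematical precedent is the theorem of Klartag and Regev (2011) that a random subspace of half the ambient dimension samples even very small subsets of the sphere accurately. Our analysis of hashing uses hypercontractivity in the same spirit, following Kahn et al. (1988). Hashing alone needs dimension $\ell^2$, however. The nested construction that brings this down to nearly $\ell$ recalls two-level hashing (Fredman et al. 1984), but it must handle arbitrary target sets. Our lower bounds adapt techniques from adaptive sensing (Arias-Castro et al. 2013) and moment matching (Lepski et al. 1999, Wu and Yang 2019).

We know of no earlier budget for general objectives of order $k$ that is both independent of $d$ and polylogarithmic in $1/\varepsilon$.

## 3. Discrete Simulation Optimization with Ordinal Goals

We minimize $y$ over $\mathcal X=\prod_{i=1}^d\mathcal X_i$, where $2\le|\mathcal X_i|\le s$. A replication at $\boldsymbol x$ returns $y(\boldsymbol x)+\zeta$. Given the simulated solutions, the errors are independent and satisfy $\mathrm E e^{\lambda\zeta}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Their law may depend on $\boldsymbol x$, and $\sigma=0$ is allowed.

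### 3.1. Good Solutions

The *density* of a subset of a finite product space is its uniform measure. Write $\mu$ for density and $\|\cdot\|_p$ for the corresponding norms. Define

$$
y_\varepsilon=\min\{a:\mu(y\le a)\ge\varepsilon\}.
$$

Then $y(\boldsymbol x)\le y_\varepsilon$ exactly when less than a fraction $\varepsilon$ of all solutions are strictly better than $\boldsymbol x$. We call $\boldsymbol x$ *good* if $y(\boldsymbol x)\le y_\varepsilon+\eta$. If $\varepsilon\le1/|\mathcal X|$, then $y_\varepsilon=\min y$.

Throughout, $0<\varepsilon\le1/4$, the failure parameter satisfies $0<\delta\le1/2$, and

$$
\ell=\ln(1/\varepsilon),\qquad \Lambda=\ln(s\ell/\delta).
$$

### 3.2. Discrete FANOVA and Rank

Every function on $\mathcal X$ has an orthogonal decomposition $y=\sum_{\mathtt u\subseteq\{1,\dots,d\}}y_{\mathtt u}$. The term $y_{\mathtt u}$ depends only on the variables in $\mathtt u$ and averages to zero over each of them. We say that $y$ has *order $k$* if $y_{\mathtt u}=0$ whenever $|\mathtt u|>k$. Equivalently, $y$ is a sum of functions of at most $k$ variables each. Functions of order one are *additive*. For example, the Styblinski–Tang and Zakharov functions used by Avci et al. (2026) have orders one and four in every dimension.

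The *rank* $\operatorname{rk}(S)$ of a subset $S$ of a product space is the dimension of the space of additive functions restricted to $S$. Directly from the definition,

$$
\operatorname{rk}(S)\le|S|,\qquad
\operatorname{rk}(S\cup S')\le\operatorname{rk}(S)+\operatorname{rk}(S'),\qquad
\operatorname{rk}(S\times S')\le\operatorname{rk}(S)+\operatorname{rk}(S'). \tag{2}
$$

Products of $k$ additive functions span the functions of order $k$. Hence the restrictions of the latter to $S$ form a space of dimension at most $\operatorname{rk}(S)^k$.

### 3.3. Intermezzo

We need a set of low rank that meets the unknown target $\{y\le y_\varepsilon\}$. Independent random solutions will not do, since about $1/\varepsilon$ are required and in high dimension each one adds to the rank.

A natural alternative is to tie the variables together in $n$ random cells. Suppose, however, that the variables are binary and the target prescribes the values of about $\ell$ unknown variables. Unless $n$ is of order $\ell^2$, two of them will probably be tied in conflicting ways. This birthday effect would give a budget of $\ell^{2k}$. We therefore use hashing only to remove $d$, and then use dice to remove the square.

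## 4. Nested Dice Search

### 4.1. Hashing

Let $n_0=\lceil(8s^2\ell/\delta)^2\rceil$. For each $c=2,\dots,s$, create $n_0$ new variables with $c$ levels. Let $\mathcal Z$ be the product space of these $n=(s-1)n_0$ variables.

For each $i$, choose a new variable $h(i)$ uniformly among those with $|\mathcal X_i|$ levels. Also choose a uniform bijection $\pi_i$ from its levels to $\mathcal X_i$. All choices are independent. Define $\Phi:\mathcal Z\to\mathcal X$ by

$$
\Phi(\boldsymbol z)_i=\pi_i(z_{h(i)}).
$$

For fixed $\boldsymbol z$, the solution $\Phi(\boldsymbol z)$ is uniform on $\mathcal X$. If $f$ has order $k$, then so does $f\circ\Phi$.

**PROPOSITION 1.** *If $A\subseteq\mathcal X$ has density at least $\varepsilon$, then $\Phi^{-1}(A)$ has density at least $\varepsilon/2$ with probability at least $1-\delta$.*

### 4.2. Slices

Fixing the variables in a set $I$ at values $\boldsymbol z_I$ gives a *slice*. For a nonempty target $B$, let

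$$
M(\boldsymbol z_I)=\frac{\text{density of $B$ within the slice }\boldsymbol z_I}{\text{density of }B}.
$$

If $\boldsymbol\xi$ is uniform on $B$, then $M$ is the likelihood ratio of $\boldsymbol\xi_I$ with respect to the uniform law. Large values of $M$ mean that $B$ demands a rare setting of the group $I$. The next result shows that a small random group is very unlikely to face such a demand.

**PROPOSITION 2.** *Let $B$ have density at least $e^{-P}$ in a product of $m$ sets of size at most $s$. For $\theta\in(0,1)$, let $I$ be a uniform set of $\max\{1,\lfloor\theta m\rfloor\}$ variables. Let $\boldsymbol\xi$ be uniform on $B$ and independent of $I$. Then, for every integer $t\ge2$,*

$$
\mathrm P\{M(\boldsymbol\xi_I)>2(2s)^{t-1}\}\le(6\theta P)^t .
$$

### 4.3. Dice

An *$(\alpha,\gamma)$-die* on a group of variables is a random nonempty set of partial solutions for that group with the following property. It meets each fixed set of density at least $\alpha$ with probability at least $1-\gamma$. For example, $q$ independent uniform partial solutions form an $(\alpha,e^{-q\alpha})$-die.

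A *$\theta$-partition* of a set of at most $n$ variables is formed as follows. While $m\ge1$ variables remain, remove a uniform group of $\max\{1,\lfloor\theta m\rfloor\}$ of them. Each step removes at least a fraction $\theta/2$, so the number of groups is at most

$$
g(\theta)=3\theta^{-1}\ln n .
$$

The groups shrink because a target may place almost no restriction on the early groups and a severe restriction on the last ones.

**PROPOSITION 3.** *Let $\alpha,\theta\in(0,1)$ and let $t\ge2$ be an integer. Put*

$$
P=\ln(2/\alpha),\qquad g=g(\theta),\qquad \alpha'=\frac1{8g(2s)^{t-1}} .
$$

*Take a $\theta$-partition of any nonempty set of variables of $\mathcal Z$. Give each group an independent $(\alpha',\gamma)$-die whose law depends only on that group. The Cartesian product of these dice is an $(\alpha,\ g\gamma+4g(6\theta P)^t)$-die.*

We apply this proposition at two levels. The outer parameters are

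$$
P_0=\ln\frac4\varepsilon,\quad \theta_0=\frac1{12P_0},\quad g_0=g(\theta_0),\quad
R=\Big\lceil\log_2\frac{5g_0}{\delta}\Big\rceil,\quad \alpha_1=\frac1{8g_0(2s)^{R-1}} .
$$

The inner parameters are

$$
P_1=\ln\frac2{\alpha_1},\quad \theta_1=\frac1{1728P_1^2\ln n},\quad g_1=g(\theta_1),\quad q=\lceil16sg_1\ln(4g_1)\rceil .
$$

To make an *inner die* on a group, take a $\theta_1$-partition of it, draw $q$ uniform partial solutions for each subgroup, and form all combinations. To make $S\subseteq\mathcal Z$, take a $\theta_0$-partition of all $n$ variables, give each group the union of $R$ independent inner dice, and form all combinations. This is done independently of $\Phi$.

**THEOREM 1.** *There is an absolute constant $C$ such that, always,*

$$
\operatorname{rk}(\Phi(S))\le\operatorname{rk}(S)\le Cs\ell\Lambda^{15},\qquad \ln(2|S|/\delta)\le C\ell\Lambda^{8}.
$$

*For every $d$ and every fixed $A\subseteq\mathcal X$ of density at least $\varepsilon$,*

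$$
\mathrm P\{\Phi(S)\cap A\ne\emptyset\}\ge1-2\delta .
$$

In particular, $\Phi(S)$ contains a top-$\varepsilon$ solution of any given objective with probability at least $1-2\delta$.

### 4.4. The Algorithm

With $C$ as in Theorem 1, put

$$
D=(Cs\ell\Lambda^{15})^k,\qquad p=C\ell\Lambda^8 .
$$

---

**Algorithm 1** Nested Dice Search, with budget $T\ge2D$

1. Draw $\Phi$ and $S$ independently.
2. Let $\boldsymbol\phi(\boldsymbol z)$ be the vector of values of a basis for the order-$k$ functions on $\mathcal Z$ restricted to $S$.
3. Without using $\Phi$, choose $\boldsymbol z_1,\dots,\boldsymbol z_T\in S$ to maximize $\det\sum_t\boldsymbol\phi(\boldsymbol z_t)\boldsymbol\phi(\boldsymbol z_t)^\top$. Repetitions are allowed.
4. Run one replication at each $\Phi(\boldsymbol z_t)$.
5. Fit $\hat f=\hat{\boldsymbol\beta}^\top\boldsymbol\phi$ by least squares.
6. Return $\hat{\boldsymbol x}=\Phi(\hat{\boldsymbol z})$, where $\hat{\boldsymbol z}$ minimizes $\hat f$ over $S$.

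---

**THEOREM 2.** *Let $y$ be any function on $\mathcal X$, and write $y=f+r$ with $f$ of order $k$. With probability at least $1-5\delta$, Algorithm 1 returns a solution satisfying*

$$
y(\hat{\boldsymbol x})\le y_\varepsilon+4\sigma\sqrt{\frac{Dp}{T}}+2\sqrt{\frac{2D}{\delta}}\,\|r\|_2+2e\,\|r\|_p .
$$

Neither $D$ nor $p$ depends on $d$. If $r$ is the FANOVA remainder, then $\|r\|_2^2$ is the variance carried by interactions of order above $k$.

*Remark:* Two further cases follow at once.

- A polynomial of total degree $k$ on $\{0,\dots,2^b-1\}^d$ has order $k$ in the binary digits of its variables. Theorem 2 then applies with $s=2$, so the number of levels also leaves the budget.
- Suppose that a noiseless simulation reports several outputs of order $k$, and that the objective is any known function of them. Then $2D$ evaluations determine all outputs on $\Phi(S)$. By Theorem 1, this yields a top-$\varepsilon$ solution with probability at least $1-2\delta$, although the objective may have interactions of every order.

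### 4.5. Computational Overhead

Algorithm 1 involves $d$ only in drawing $\Phi$ and writing down solutions. Steps 2, 3 and 6, however, search over $S$, which may have as many as $e^{p}$ elements.

For $k\ge2$, some exponential dependence on $\ell$ should be expected. With $s=2$ and $\varepsilon=2^{-d}$, the problem includes maximum cut on $d$ vertices. Under the randomized exponential time hypothesis, this requires time $e^{\Omega(\ell)}$ (see Impagliazzo et al. 2001).

## 5. Optimality of the Budget

Let $\mathcal X=\{0,\dots,s-1\}^d$, and let the errors be $\mathrm N(0,\sigma^2)$. Define $T^*$ as the smallest budget with which some algorithm returns a good solution with probability at least $2/3$ for every objective of order $k$. The algorithm may be randomized and adaptive, and its computation is unrestricted.

**THEOREM 3.** *For each $k\ge1$ there are positive constants $c_k$ and $C_k$ with the following property. If $s\ge2$, $\sigma\ge0$, $\eta>0$ and $c_k\ln s\le\ell\le d\ln s$, then*

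$$
\frac{1}{C_k\ln^{k+20}(s\ell)}
\ \le\
\frac{T^*}{(s\ell)^k\,(1+\ell\sigma^2/\eta^2)}
\ \le\
C_k\ln^{15k+8}(s\ell).
$$

*The upper bound holds for all $d$ and all $\varepsilon\le1/4$, and it is attained with a single batch of replications.*

In this range, sequential sampling therefore saves at most logarithmic factors in the worst case. Some restriction on $\ell$ is needed for the lower bound. When $\ell$ is much smaller than $k\ln s$, noiseless random search is cheaper than (1). When $\ell>d\ln s$, the target is already the optimum and the budget stops growing.

The amplification of the remainder in Theorem 2, by roughly $\ell^{k/2}$ for fixed $s$, is also unavoidable for budgets polynomial in $\ell$.

**PROPOSITION 4.** *Let $s=2$, $m=\lfloor\ell/\ln2\rfloor\le d$ and $\lambda=2\ln(8(T+1))<m$. For every algorithm using $T$ noiseless evaluations, there is an objective $y=f+r$, with $f$ of order $k$ and $\|r\|_\infty\le(\lambda/m)^{k/2}$, such that $y(\hat{\boldsymbol x})\ge y_\varepsilon+1$ with probability at least $3/4$.*

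## 6. Conclusion

For objectives of bounded interaction order, the simulation cost of an ordinal goal is governed by $\ln(1/\varepsilon)$ in place of the number of variables. We determined that cost up to logarithmic factors, over the range in Theorem 3, jointly in the quantile, the number of levels and the noise. The underlying hitting theorem holds for arbitrary objectives, so it can be combined with other structures that are learnable on sets of low rank.

Several questions remain. The powers of $\Lambda$ are probably far from optimal, and we do not know whether rank $O(s\ell)$ is possible. It would also be valuable to identify objectives for which the search over $S$ is fast, and to learn whether an acquisition-based method such as DASSO can attain (1).

---

# Electronic Companion

## EC.1. Useful Lemmas

The three lemmas below are versions of standard facts. See O'Donnell (2014) for the first, Fedorov (1972) and Madan et al. (2019) for the second, and Arias-Castro et al. (2013) for arguments like the third. We prove the forms that we use.

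**LEMMA EC.1 (Small Sets).** *Let $A\subseteq\mathcal X$ be nonempty and let $f=\mathbf 1_A/\mu(A)$. For $0\le\rho\le1$,*

$$
\sum_{\mathtt u}\rho^{|\mathtt u|}\|f_{\mathtt u}\|_2^2\le\mu(A)^{-s\rho}.
$$

*Proof.* If $s\rho\ge1$, use $\|f\|_2^2=1/\mu(A)$. Otherwise choose $a\in[1,2]$ with $2(a-1)/a=s\rho$.

First let $v\ge0$ be a function of one variable with $\mathrm Ev=1$, and put $H=\mathrm E[v\ln v]$. Each level has mass at least $1/s$, so $\max|v-1|\le\frac s2\mathrm E|v-1|$. Pinsker's inequality then gives

$$
\operatorname{Var}v\le\tfrac s2(\mathrm E|v-1|)^2\le sH .
$$

Jensen's inequality gives $\mathrm Ev^a\ge e^{(a-1)H}$. Hence the operator $Uv=\sqrt\rho\,v+(1-\sqrt\rho)\mathrm Ev$ satisfies

$$
\|Uv\|_2^2=1+\rho\operatorname{Var}v\le e^{s\rho H}\le\|v\|_a^2 .
$$

By homogeneity this holds for all $v\ge0$. Since $U$ preserves nonnegativity and $a\le2$, Minkowski's integral inequality extends the bound one variable at a time to $\|U^{\otimes d}f\|_2^2\le\|f\|_a^2$. The two sides are those of the lemma. □

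**LEMMA EC.2 (Determinant-Maximizing Designs).** *Suppose that $\{\boldsymbol\phi(\boldsymbol z):\boldsymbol z\in S\}$ spans $\mathbb R^{D'}$ and $T\ge D'$. Let $\boldsymbol z_1,\dots,\boldsymbol z_T$ maximize the determinant of $\boldsymbol G=\sum_t\boldsymbol\phi(\boldsymbol z_t)\boldsymbol\phi(\boldsymbol z_t)^\top$. Put $v(\boldsymbol z,\boldsymbol z')=\boldsymbol\phi(\boldsymbol z)^\top\boldsymbol G^{-1}\boldsymbol\phi(\boldsymbol z')$. Then, for every $\boldsymbol z\in S$,*

$$
\sum_t v(\boldsymbol z,\boldsymbol z_t)^2=v(\boldsymbol z,\boldsymbol z)\le\frac{D'}{T-D'+1}.
$$

*Proof.* The equality follows from the definition of $\boldsymbol G$. Replacing $\boldsymbol z_t$ by $\boldsymbol z$ multiplies the determinant by

$$
(1+v(\boldsymbol z,\boldsymbol z))(1-v(\boldsymbol z_t,\boldsymbol z_t))+v(\boldsymbol z,\boldsymbol z_t)^2,
$$

which is at most one. Sum over $t$ and use $\sum_tv(\boldsymbol z_t,\boldsymbol z_t)=D'$. □

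**LEMMA EC.3 (Hidden Spikes).** *Let $\boldsymbol\beta\in\mathbb R^{b\times N}$, with $N\ge2$, have one entry equal to $a>0$ in each row and zeros elsewhere. The positions are independent and uniform. A procedure adaptively chooses $\boldsymbol v_t$ and observes $\langle\boldsymbol v_t,\boldsymbol\beta\rangle$ plus a fresh standard normal error. It then guesses each position. If always*

$$
\sum_t|\boldsymbol v_t|^2\le\frac{bN}{2000a^2},
$$

*where $|\cdot|$ is the Euclidean norm, then the expected fraction of correct guesses is at most $3/5$.*

*Proof.* Let $e_i=\sum_{t,j}v_{t,ij}^2$ and $B=N/(100a^2)$. At most $b/20$ rows have $e_i>B$.

Fix $i$, condition on the other rows, and stop the procedure just before $e_i$ would exceed $B$. Let $\mathrm P_j$ be the law of the stopped experiment when the spike of row $i$ is at $j$. Let $\mathrm P_0$ be its law when row $i$ is zero. The relative entropy of $\mathrm P_0$ with respect to $\mathrm P_j$ is $\frac{a^2}2\mathrm E_0\sum_tv_{t,ij}^2$. By Pinsker's and Jensen's inequalities,

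$$
\frac1N\sum_j\mathrm P_j\{\text{not stopped, and the guess is }j\}\le\frac1N+\frac a2\sqrt{\frac BN}\le\frac12+\frac1{20}.
$$

Average over $i$ and add the fraction $1/20$ of stopped rows. □

## EC.2. Proofs

**Proof of Proposition 1.** Let $f=\mathbf 1_A/\mu(A)$, and let $W$ be the average of $f(\Phi(\boldsymbol z))$ over $\mathcal Z$. Then $\mathrm EW=1$, and it suffices to show that $\mathrm P\{W<1/2\}\le\delta$.

Fix $\boldsymbol z$ and $\boldsymbol z'$. Let $a_c$ be the fraction of the $c$-level variables on which they agree. The pairs $(\Phi(\boldsymbol z)_i,\Phi(\boldsymbol z')_i)$ are independent over $i$. If $|\mathcal X_i|=c$, the pair is a uniform equal pair with probability $a_c$ and a uniform unequal pair otherwise. Its transition operator multiplies mean-zero functions by $\rho_c=(ca_c-1)/(c-1)$. By Lemma EC.1, with $\lambda=s\ell$,

$$
\mathrm E\big[f(\Phi(\boldsymbol z))f(\Phi(\boldsymbol z'))\big]
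=\sum_{\mathtt u}\Big(\prod_{i\in\mathtt u}\rho_{|\mathcal X_i|}\Big)\|f_{\mathtt u}\|_2^2
\le\exp\big(\lambda\max_c|\rho_c|\big).
$$

Now let $\boldsymbol z$ and $\boldsymbol z'$ be independent and uniform. Each $\rho_c$ is an average of $n_0$ independent mean-zero variables in $[-1,1]$. Thus $\mathrm E\rho_c^2\le1/n_0$, and Hoeffding's lemma gives $\mathrm Ee^{2\lambda|\rho_c|}\le2e^{2\lambda^2/n_0}\le4$. Using $e^x-1\le xe^x$ and the Cauchy–Schwarz inequality,

$$
\operatorname{Var}W\le\sum_c\lambda\,\mathrm E\big[|\rho_c|e^{\lambda|\rho_c|}\big]\le\frac{2s\lambda}{\sqrt{n_0}}\le\frac\delta4 .
$$

Chebyshev's inequality completes the proof. □

**Proof of Proposition 2.** Let $j=|I|$. If $j=1$, then $M\le s$ and the probability is zero. Otherwise $j\le\theta m$.

Reveal the coordinates of $\boldsymbol\xi$ in a uniform random order, with $I$ the first $j$ of them. Let $M_i$ be the density ratio of the slice after $i$ steps, so that $M_0=1$. Given the history and the next index, the next coordinate has likelihood ratio $M_{i+1}/M_i$ with respect to the uniform law. Three facts follow:

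- $M_{i+1}\le sM_i$;
- $\ln M_i$ is a submartingale, since relative entropy is nonnegative;
- $1/M_i$ is a supermartingale.

Let $H$ denote Shannon entropy. Han's (1978) inequality states that the average of $H(\boldsymbol\xi_I)$ over all $j$-element sets $I$ is at least $(j/m)H(\boldsymbol\xi)$. Let $n_I$ be the number of settings of the variables in $I$. Since $H(\boldsymbol\xi)=\ln|B|$,

$$
\mathrm E\ln M_j=\mathrm E_I\big[\ln n_I-H(\boldsymbol\xi_I)\big]\le\frac jm\ln\frac1{\mu(B)}\le\theta P .
$$

Let $\tau$ be the first $i$ with $M_i\ge2$. The function $\psi(x)=\ln x+1/x-1$ is nonnegative, and it exceeds $1/6$ for $x\ge2$. Optional stopping gives $\mathrm E\psi(M_{\tau\wedge j})\le\mathrm E\ln M_j$. Therefore

$$
\mathrm P\{\tau\le j\}\le6\theta P. \tag{EC.1}
$$

This derivation is valid for any number of steps $j\le\theta m$.

Condition on the history up to $\tau=i<j$. The remaining coordinates are in uniform order, and $\boldsymbol\xi$ is uniform on the part of $B$ in the current slice. That part has density at least $e^{-P}$ within the slice, and $j-i\le\theta(m-i)$. Hence (EC.1) bounds the conditional probability that the ratio doubles again, relative to $M_\tau$, by step $j$. By induction, $t$ successive doublings occur with probability at most $(6\theta P)^t$.

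Each completed doubling multiplies the ratio by less than $2s$, and the final incomplete one multiplies it by less than $2$. With fewer than $t$ doublings, $M_j\le2(2s)^{t-1}$. □

**Proof of Proposition 3.** Fix a set $B$ of density at least $\alpha$. Put $K=2(2s)^{t-1}$ and $\kappa=1/(4g)$, so that $\alpha'=\kappa/K$. We generate the groups and their dice one at a time and select one element from each die. We maintain that $B$ has density at least $\alpha/2=e^{-P}$ in the slice selected so far.

At step $j$, draw the next group $I_j$. Define $M$ and $\boldsymbol\xi$ within the current slice, and let

$$
b_j=\mathrm P\{M(\boldsymbol\xi_{I_j})>K\mid\text{past},I_j\}.
$$

Proposition 2 gives $\mathrm E[b_j\mid\text{past}]\le(6\theta P)^t$.

Abort if $b_1+\dots+b_j>1/4$. Otherwise let $G_j=\{M\ge1-b_j-\kappa\}$, a set of partial solutions for $I_j$. Taking expectations under the uniform law on these partial solutions,

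$$
1-b_j=\mathrm E\big[M\mathbf 1\{M\le K\}\big]\le(1-b_j-\kappa)+K\mu(G_j).
$$

Thus $\mu(G_j)\ge\alpha'$. Now draw the die for $I_j$. Abort if it misses $G_j$, which has conditional probability at most $\gamma$. Otherwise select an element of the die that lies in $G_j$.

If no abort has occurred, the density of $B$ in the new slice is at least

$$
\alpha\prod_{i\le j}(1-b_i-\kappa)\ge\alpha\Big(1-\frac14-g\kappa\Big)=\frac\alpha2,
$$

as required. After the last group, the slice is a single point in which $B$ has positive density. That point lies in $B$ and in the product of the dice.

Set $b_j=0$ at all steps after an abort. By Markov's inequality, an abort of the first kind has probability at most $4g(6\theta P)^t$. An abort of the second kind has probability at most $g\gamma$. □

**Proof of Theorem 1.** A list of $q$ uniform partial solutions is a $\big(1/(16sg_1),\,1/(4g_1)\big)$-die. Apply Proposition 3 with $\alpha=\alpha_1$, $\theta=\theta_1$ and $t=2$. An inner die misses a set of density at least $\alpha_1$ with probability at most

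$$
\frac14+4g_1(6\theta_1P_1)^2=\frac14+432\,\theta_1P_1^2\ln n=\frac12 .
$$

The union of $R$ independent inner dice is therefore an $(\alpha_1,2^{-R})$-die.

Apply Proposition 3 again, with $\alpha=\varepsilon/2$, $\theta=\theta_0$ and $t=R$. Since $6\theta_0P_0=1/2$, the set $S$ misses a set of density at least $\varepsilon/2$ with probability at most $5g_02^{-R}\le\delta$. As $S$ is independent of $\Phi$, Proposition 1 gives the hitting claim.

For the size bounds, $\Lambda>1$ and $\ln n=O(\Lambda)$. In turn, with absolute constants,

$$
g_0=O(\ell\Lambda),\quad R=O(\Lambda),\quad P_1=O(\Lambda^2),\quad g_1=O(\Lambda^6),\quad q=O(s\Lambda^7).
$$

By (2), $\operatorname{rk}(S)\le g_0Rg_1q=O(s\ell\Lambda^{15})$. Also $\ln|S|\le g_0(\ln R+g_1\ln q)=O(\ell\Lambda^8)$ and $\ln(2/\delta)\le\Lambda$. Finally, $\operatorname{rk}(\Phi(S))\le\operatorname{rk}(S)$ because composition with $\Phi$ preserves additivity. □

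**Proof of Theorem 2.** The basis in Step 2 has size $D'\le D$, and $T\ge2D$. By Lemma EC.2,

$$
\sum_tv(\boldsymbol z,\boldsymbol z_t)^2\le\frac{2D}T\qquad\text{for all }\boldsymbol z\in S .
$$

Least squares reproduces $f\circ\Phi$ exactly on $S$. Hence

$$
\hat f(\boldsymbol z)-f(\Phi(\boldsymbol z))=\sum_tv(\boldsymbol z,\boldsymbol z_t)\zeta_t+\sum_tv(\boldsymbol z,\boldsymbol z_t)\,r(\Phi(\boldsymbol z_t)).
$$

Condition on $S$ and the design. Both are independent of $\Phi$, so each $\Phi(\boldsymbol z)$ with $\boldsymbol z\in S$ remains uniform on $\mathcal X$. Recall that $2|S|e^{-p}\le\delta$. Each of the following statements fails with probability at most $\delta$.

(a) The first sum is at most $2\sigma\sqrt{Dp/T}$ in absolute value for all $\boldsymbol z\in S$. This follows from the sub-Gaussian tail bound and a union bound.

(b) The second sum is at most $\sqrt{2D/\delta}\,\|r\|_2$ in absolute value for all $\boldsymbol z\in S$. Indeed, Markov's inequality gives $\sum_tr(\Phi(\boldsymbol z_t))^2\le T\|r\|_2^2/\delta$, and the Cauchy–Schwarz inequality applies.

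(c) We have $|r(\Phi(\boldsymbol z))|\le e\|r\|_p$ for all $\boldsymbol z\in S$. This follows from Markov's inequality for $|r|^p$ and a union bound.

By Theorem 1, with probability at least $1-2\delta$ there is also a point $\boldsymbol z^*\in S$ with $y(\Phi(\boldsymbol z^*))\le y_\varepsilon$.

Let $\Delta$ be the sum of the three bounds. On the intersection of these events, $|\hat f-y\circ\Phi|\le\Delta$ on $S$. Therefore

$$
y(\hat{\boldsymbol x})\le\hat f(\hat{\boldsymbol z})+\Delta\le\hat f(\boldsymbol z^*)+\Delta\le y_\varepsilon+2\Delta .\qquad\square
$$

**Proof of Proposition 4.** Code the first $m$ variables as $\pm1$, and let $\boldsymbol x^*$ be uniform on $\{\pm1\}^m$. Put

$$
\rho(\boldsymbol x)=\frac1m\sum_{i\le m}x_ix_i^*,\qquad f=-\rho^k,\qquad y=f\,\mathbf 1\{|\rho|>\sqrt{\lambda/m}\}.
$$

Then $\|y-f\|_\infty\le(\lambda/m)^{k/2}$. Since $2^{-m}\ge\varepsilon$, we have $y_\varepsilon=-1$.

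Run the algorithm with every answer equal to zero. Its $T$ queries and its output are then independent of $\boldsymbol x^*$. By Hoeffding's inequality, $y$ vanishes at all of them with probability at least $1-2(T+1)e^{-\lambda/2}=3/4$. On that event, this run coincides with the true run. The same bound must hold for some fixed $\boldsymbol x^*$. □

## EC.3. Proof of Theorem 3

For the upper bound, apply Theorem 2 with $r=0$, $\delta=1/15$ and $T=\lceil\max\{2D,\,16Dp\sigma^2/\eta^2\}\rceil$.

For the lower bound, let $m$ be the largest power of two with $2km\ln s\le\ell$. Then $m>\ell/(4k\ln s)$ and $2km\le d$. Taking $c_k$ large makes $m$ exceed any required absolute constant.

Our objectives depend on at most $2km$ variables. Their optimal sets thus have density at least $s^{-2km}\ge\varepsilon$, so $y_\varepsilon=\min y$. A variable with fewer than $s$ levels is obtained by merging levels.

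Fix an algorithm with budget $T$ that succeeds with probability at least $2/3$ on every objective of order $k$. We show that, for some $c>0$ depending only on $k$,

$$
T\ge\frac{c\,(sm)^k}{\ln(sm)}
\qquad\text{and}\qquad
T\ge\frac{c\,s^km^{k+1}\sigma^2}{\eta^2\ln^{19}m}. \tag{EC.2}
$$

Together these imply the lower bound of the theorem.

### EC.3.1. The Cost Without Noise

We may give the algorithm exact values, since it can add its own noise. Let $\boldsymbol\beta$ be as in Lemma EC.3, with $a^2=32\ln(200bN)$. Let $\boldsymbol\Gamma$ be an independent array of independent standard normal variables. With probability at least $0.99$, all entries of $\boldsymbol\Gamma$ are at most $a/4$ in absolute value. On this event, each spike of $\boldsymbol\beta+\boldsymbol\Gamma$ exceeds the other entries of its row by at least $a/2$.

If $k=1$, take $b=m$, $N=s$ and

$$
y(\boldsymbol x)=-\frac{4\eta}a\sum_{i\le m}(\boldsymbol\beta+\boldsymbol\Gamma)_{i,x_i}.
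$$

If $k\ge2$, take $k$ banks of $m$ variables. Call a setting *admissible* if each bank has exactly one nonzero variable. There are $N=(m(s-1))^k$ admissible settings. For each such setting $j$, let $\chi_j(\boldsymbol x)$ indicate that $\boldsymbol x$ agrees with its $k$ nonzero entries. Take $b=1$ and

$$
y(\boldsymbol x)=K\sum_{\text{banks}}(\text{number of nonzero variables}-1)^2-\frac{4\eta}a\sum_j(\beta_j+\Gamma_j)\chi_j(\boldsymbol x).
$$

This function has order $k$. Choose the constant $K$ so large that, on the event above, no inadmissible setting is good.

In both cases, on that event, a good solution identifies every spike. The expected fraction of correct guesses is thus at least $2/3-0.01>3/5$.

Each evaluation reveals a linear functional of $\boldsymbol\beta+\boldsymbol\Gamma$. After Gram–Schmidt orthogonalization, its new information, if any, is $\langle\boldsymbol v_t,\boldsymbol\beta+\boldsymbol\Gamma\rangle$ for a unit vector $\boldsymbol v_t$ orthogonal to the earlier ones. Given $\boldsymbol\beta$ and the past, $\langle\boldsymbol v_t,\boldsymbol\Gamma\rangle$ is standard normal. Lemma EC.3 gives $T>bN/(2000a^2)$, which is the first bound in (EC.2).

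### EC.3.2. The Cost of Noise for $k=1$

From now on let $\sigma>0$. In Lemma EC.3 take $b=m$, $N=s$ and $a=20\eta/(m\sigma)$. Let $y(\boldsymbol x)=-\sigma\sum_{i\le m}\beta_{i,x_i}$.

A good solution misses at most $m/20$ spikes. The expected fraction of correct guesses is therefore at least $(2/3)(19/20)>3/5$. Each replication has $|\boldsymbol v_t|^2=m$, so $T>s/(2000a^2)$. This gives the second bound in (EC.2).

### EC.3.3. The Cost of Noise for $k\ge2$

We build many subproblems, one of which is slightly better than the others. We then show that recognizing it requires substantial effort on a typical subproblem.

*Addresses.* Let $\boldsymbol H$ be an $m\times m$ Hadamard matrix. An *address bank* has $m$ variables $u_a\in\{0,1\}$ and $m$ variables $(c_i,\omega_i)\in\{1,\dots,\lfloor s/2\rfloor\}\times\{\pm1\}$. Define the additive functions

$$
w_{c,a}=\frac1m\sum_iH_{ia}\,\omega_i\mathbf 1\{c_i=c\}.
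$$

Orthogonality gives $\sum_{c,a}w_{c,a}^2=1$ at every setting. The bank has the order-two penalty

$$
\Big(\sum_au_a-1\Big)^2+\sum_i\Big(\omega_i-\sum_aH_{ia}u_a\Big)^2+\sum_i\mathbf 1\{c_i\ne c_1\}.
$$

Where the penalty vanishes, $(w_{c,a})$ is a standard basis vector, and every such vector occurs.

Take $k-1$ banks. An *address* $j$ specifies one pair $(c,a)$ in each bank, and $w_j$ is the product of the corresponding functions. There are $A=(m\lfloor s/2\rfloor)^{k-1}$ addresses. Each $w_j$ has order $k-1$, and $\sum_jw_j(\boldsymbol x)^2=1$ for all $\boldsymbol x$.

*Tasks.* Put

$$
L=\lceil\ln m\rceil,\qquad b=\lfloor m/L^4\rfloor,\qquad N=L^4(s-1),\qquad \tau=4\eta\sqrt L/b .
$$

Add $b$ *tasks*, each with $L^4$ variables. An *option* of a task is a pair consisting of one of its variables and a nonzero level, so each task has $N$ options. Let $C_i(\boldsymbol x)$ be the set of options that $\boldsymbol x$ uses in task $i$. Then $|C_i|\le L^4$. Give task $i$ the penalty $(|C_i|-1)^2$.

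For vectors $\boldsymbol\beta_{ji}\in\{0,\tau\}^N$, define

$$
y(\boldsymbol x)=K\cdot(\text{total penalty})-\sum_jw_j(\boldsymbol x)\sum_{i\le b}\ \sum_{o\in C_i(\boldsymbol x)}\beta_{jio}.
$$

This function has order $k$. For large $K$, every good solution has zero penalty. It then selects one address and one option in each task.

*Two laws for a task.* Let $J$ have the law of $\mathrm{Bin}(2L,1/2)-L$. Draw $J^2$ options independently and uniformly, set their entries to $\tau$, and set the others to zero. Let $\nu_0$ and $\nu_1$ be the laws of this vector given that $J$ is even and odd, respectively.

Under $\nu_1$ the vector is never zero. Under $\nu_0$ it is zero with probability $2\binom{2L}L4^{-L}\ge L^{-1/2}$. Moreover, the $2L$-th finite difference annihilates polynomials of degree below $2L$, and each parity has probability $1/2$. Hence

$$
\mathrm E[Q(J)\mid J\text{ even}]=\mathrm E[Q(J)\mid J\text{ odd}]\qquad\text{for every polynomial $Q$ of degree below }2L. \tag{EC.3}
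$$

A *special* address has $b$ independent task vectors with law $\nu_1$. An *ordinary* address has independent task vectors with law $\nu_0$, conditioned on at least $b/(2\sqrt L)$ of them being zero. By Chernoff's bound, this conditioning changes the law by at most $e^{-b/(8\sqrt L)}$ in total variation. Different addresses are independent.

Let $\mathrm P_0$ be the law in which all addresses are ordinary, and let $\mathrm P_j$ be the law in which only $j$ is special. Under $\mathrm P_j$ the optimal value is $-b\tau$. A zero-penalty solution at any other address has value at least $-b\tau+2\eta$. Thus every good solution selects $j$.

Define the effort spent on address $j$ as $e_j=\sum_tw_j(\boldsymbol x_t)^2$, so that $\sum_je_j\le T$. Put

$$
\varphi=\frac1{6L^2},\qquad h_0=\Big(\frac{\varphi\sigma}\tau\Big)^2,\qquad B=\frac{\varphi Nh_0}{L^8}.
$$

**LEMMA EC.4.** *Stop the algorithm just before $e_j$ would exceed $B$. If $m$ exceeds an absolute constant, the laws of the stopped experiment under $\mathrm P_0$ and $\mathrm P_j$ differ by at most $1/10$ in total variation.*

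*Proof.* Remove the conditioning at address $j$, and then change its task laws from $\nu_0$ to $\nu_1$ one at a time. Consider the change at task $i$. Condition on all other task vectors and write $\boldsymbol\beta=\boldsymbol\beta_{ji}$. We show that the stopped experiment can be generated by looking up only a few entries of $\boldsymbol\beta$.

For each option $o$, take an independent Brownian motion with drift $\beta_o$ and variance $\sigma^2$ per unit time. Consider a replication at $\boldsymbol x$, and let $w=w_j(\boldsymbol x)$ and $C=C_i(\boldsymbol x)$. Up to sign and a known shift, its output has law $\mathrm N(w\sum_{o\in C}\beta_o,\sigma^2)$.

If $w=0$ or $C=\emptyset$, this output needs no information about $\boldsymbol\beta$. Otherwise, read the next increment of duration $h=|C|w^2$ from each path in $C$, and multiply the sum of these increments by $w/h$. The result has exactly the required law. The total duration read from all paths is at most $L^8B=\varphi Nh_0$. Hence at most $\varphi N$ paths are read beyond time $h_0$.

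On $[0,h_0]$, the two possible laws of a path have the same total variation distance as $\mathrm N(0,1)$ and $\mathrm N(\varphi,1)$. This distance is at most $\varphi$, so the two laws share a common component of mass $1-\varphi$. We may therefore generate the initial segment by tossing an independent coin and looking up $\beta_o$ only with probability $\varphi$. We also look up $\beta_o$ whenever its path is read beyond $h_0$.

By Chernoff's bound, at most $N'=\lfloor3\varphi N\rfloor$ entries are looked up, except with probability $e^{-\varphi N/3}\le e^{-L^2/18}$.

Both $\nu_0$ and $\nu_1$ are invariant under permutations of the options. The answers to $N'$ distinct adaptive look-ups therefore have the law of the first $N'$ entries. Given the number of draws that land among those entries, this law does not depend on $J$. Given $J$, that number is $\mathrm{Bin}(J^2,\varrho)$, where $\varrho=N'/N\le1/(2L^2)$. Under either parity, its probability generating function is

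$$
\sum_{a\ge0}\mathrm E\binom{J^2}a\varrho^a(z-1)^a .
$$

By (EC.3), the terms with $a<L$ are the same for the two parities. The absolute values of the coefficients of $(z-1)^a$ sum to $2^a$, and $0\le\binom{J^2}a\le L^{2a}/a!$. The two laws of the count thus differ in total variation by at most

$$
\frac12\sum_{a\ge L}\frac{(2\varrho L^2)^a}{a!}\le\frac1{L!}.
$$

Summing over the $b\le m$ tasks and restoring the conditioning gives a total distance of at most

$$
m\Big(\frac1{L!}+2e^{-L^2/18}\Big)+e^{-b/(8\sqrt L)} .
$$

This tends to zero as $m\to\infty$, uniformly in all other parameters. □

To finish, let $F_j$ be the event that $e_j\le B$ and that the output is not a zero-penalty solution selecting $j$. This event is determined by the stopped experiment.

In any run, at most $T/B+1$ of the events $F_j$ fail. Hence some $j$ satisfies

$$
\mathrm P_0(F_j)\ge1-\frac{T}{AB}-\frac1A .
$$

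Under $\mathrm P_j$, the event $F_j$ implies that the output is not good, so $\mathrm P_j(F_j)\le1/3$. By Lemma EC.4 and $A\ge m\ge16$, we obtain $T\ge AB/2$.

Finally, $b\ge m/(2L^4)$ for large $m$, so

$$
B=\frac{\sigma^2(s-1)b^2}{3456\,\eta^2L^{11}}\ge\frac{\sigma^2(s-1)m^2}{13824\,\eta^2L^{19}} .
$$

Since $A\ge(sm/3)^{k-1}$, this proves the second bound in (EC.2) and completes the proof of Theorem 3. □
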